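# The Complexity of Human-AI Complementarity with Ordered Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision support system can help a human expert by restricting which of $L$ labels the expert may choose from. De Toni et al. showed that the best such prediction set is NP-hard to approximate within a factor $L^{1-\delta}$, and suggested that suitable conditions on the expert might make the problem tractable. We study the condition that the expert confuses nearby labels more often than distant ones. For ordered labels, we show that the time needed to reach a $1-\epsilon$ fraction of the optimal accuracy is $L^{\Theta(\log L/\epsilon)}$. Specifically, we give an algorithm with this running time and prove that, under the Gap Exponential Time Hypothesis, its exponent is optimal in both $L$ and $\epsilon$. For labels in the plane, the problem is already APX-hard. In both settings, the greedy algorithm of De Toni et al. loses a factor $\tilde\Theta(\sqrt L)$ in the worst case, whereas a different polynomial-time algorithm loses only $O(\log L)$.

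## 1 Introduction

Classifiers are increasingly used to advise human experts, in the hope that the two together will be more accurate than either alone. One way to pursue such complementarity is to let the classifier select a set of labels, called a prediction set, from which the expert must choose [1, 2].

De Toni et al. [3] asked which set maximizes the expert's accuracy. For experts described by a confusion matrix and a multinomial logit rule, they proved that this set is NP-hard to approximate within $L^{1-\delta}$ for every $\delta>0$. They also gave a greedy algorithm that is never worse than standard conformal predictors. Since it performed very well in their experiments, they hypothesized that some conditions on the confusion matrix permit better approximations.

Their reduction needs an expert whose confusions form an arbitrary graph. Many tasks have more structure: a pathologist who misjudges a grade is more likely to be off by one than by three. Indeed, the decay of confusion with distance is a classical principle of psychology [4]. In this work, we determine how far it allows the results of [3] to be improved.

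**Our contributions.** Our main result is a lower bound for ordered labels. Under the Gap Exponential Time Hypothesis (Gap-ETH), reaching a $1-\epsilon$ fraction of the optimal accuracy takes time $L^{\Omega(\log L/\epsilon)}$, even if the classifier's output is monotone in the label. We match this bound with an algorithm, which also applies to label hierarchies. We further show that the problem becomes APX-hard in two dimensions, and we give a polynomial-time $O(\log L)$-approximation in every fixed dimension.

| Labels | Factor lost by the greedy algorithm | Factor achievable in polynomial time | Reaching $1-\epsilon$, for small fixed $\epsilon$ |
|---|---|---|---|
| Ordered | $\tilde\Theta(\sqrt L)$ | $O(\log L)$ | time $L^{\Theta(\log L/\epsilon)}$ |
| In $\mathbb R^d$, fixed $d\ge2$ | $\tilde\Theta(\sqrt L)$ | $O(\log L)$ | NP-hard |

**Further related work.** Our results touch on set-valued prediction, quasi-polynomial complexity, and wireless scheduling.

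Work following [3] has considered multiple experts [5] and sets constructed jointly by a human and a model [6]. Set-valued predictors have also been designed for ordinal [7] and hierarchical [8] labels, without modeling an expert who chooses from the set. We know of no earlier bounds on the problem of [3] for ordered or low-dimensional labels.

Quasi-polynomial lower bounds are often proved by splitting a formula into groups of about $\sqrt n$ variables, as in birthday repetition [9, 10, 11]. We borrow this grouping. Our contribution is a way to store and read the groups' values using only unimodal confusions. The matching algorithm adapts the geometric rounding of monotone sequences [12] and the layout of exponential histograms [13].

Our objective resembles a sum of signal-to-interference ratios. Our polynomial-time algorithm is modeled on the no-regret approach to wireless capacity [14, 15], combined with the covering argument behind the Hardy–Littlewood maximal inequality.

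## 2 Prediction Sets for Experts Who Confuse Nearby Labels

Let $\mathcal Y=\{1,\dots,L\}$ and fix a sample. Let $p_y$ be the probability that the classifier assigns to label $y$. We assume $p_y>0$, since other labels can be discarded. Let $C_{zy}$ be the probability that the unaided expert predicts $z$ when the true label is $y$. In the model of [1, 3], the expert's accuracy under a prediction set $S$ is

$$
g(S)=\sum_{y\in S}p_y\frac{C_{yy}}{\sum_{z\in S}C_{zy}}.
$$

We write $\mathrm{OPT}=\max_S g(S)$ and call $S$ *$(1-\epsilon)$-optimal* if $g(S)\ge(1-\epsilon)\mathrm{OPT}$. We consider two kinds of experts.

- An expert is **ordinal** if $C_{1y}\le\dots\le C_{yy}\ge\dots\ge C_{Ly}$ for every $y$.
- An expert is **$d$-dimensional** if there are distinct points $u_1,\dots,u_L\in\mathbb R^d$ such that, for every $y$, the entry $C_{zy}$ is a nonincreasing function of $\|u_z-u_y\|$. The function may depend on $y$.

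A one-dimensional expert is ordinal once the labels are numbered from left to right. Hierarchies also give ordinal experts. Suppose the labels are the leaves of a tree, and each column $C_{\cdot y}$ is a nonincreasing function of the height of the lowest common ancestor with $y$. Then the expert is ordinal in depth-first order.

It is convenient to merge $p$ and $C$ into the matrix $K_{zy}=C_{zy}/(p_yC_{yy})$. Then $g$ equals

$$
F(S)=\sum_{y\in S}\frac1{K_y(S)},\qquad\text{where}\quad K_y(S)=\sum_{z\in S}K_{zy}. \tag{1}
$$

Conversely, any nonnegative matrix $K$ with positive diagonal defines an instance: normalize its columns to obtain $C$, and take $p_y\propto1/K_{yy}$. In that instance, $g$ is proportional to $F$.

For a vector $\xi$, we write $K_y(\xi)=\sum_zK_{zy}\xi_z$ and $\xi(S)=\sum_{z\in S}\xi_z$. We let $p_{\max}=\max_yp_y$ and $H_L=\sum_{i\le L}1/i$. Logarithms are in base two, and running times omit factors polynomial in the input length.

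Finally, we define a covering constant $\beta$. For ordinal experts, $\beta=2$. For $d$-dimensional experts, $\beta$ is the constant in the Besicovitch covering theorem [16], which depends only on $d$. That theorem states that every finite family of closed balls in $\mathbb R^d$ has a subfamily that covers all the centers and covers no point more than $\beta$ times.

## 3 On the Suboptimality of the Greedy Algorithm

For each $k\le L$, the greedy algorithm of [3] starts from the empty set and inserts the $k$ most probable labels one at a time, always choosing the largest marginal gain. It returns the best set it encounters. For our experts, its worst case can be determined up to a logarithmic factor. (Proofs are deferred to Appendix A.)

**Proposition 1.** *For ordinal and $d$-dimensional experts, the greedy algorithm achieves accuracy at least $\mathrm{OPT}/(2\sqrt{\beta L})$. There are one-dimensional instances on which it achieves only $O(\log L/\sqrt L)\cdot\mathrm{OPT}$.*

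The first guarantee is already met by the better of the classifier alone and the expert alone. The second bound extends to every conformal predictor whose score is nonincreasing in $p_y$, because the greedy algorithm dominates these predictors [3].

## 4 On the Hardness of Finding Near-Optimal Prediction Sets

In the problem $\mathrm{GapSAT}(D,\gamma)$, the input is a 3CNF formula with $n$ variables, each occurring in at least one and at most $D$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates more than a $\gamma$ fraction of the clauses.

Gap-ETH [11, 17] states that, for some constants $D,\gamma,\delta>0$, this task cannot be solved in time $O(2^{\delta n})$. The usual formulation allows any formula with $O(n)$ clauses, and is equivalent by the linear-size reduction of [18].

**Theorem 1.** *The following hold even if the expert is one-dimensional and $p_1\le\dots\le p_L$ along the line.*

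1. *Under Gap-ETH, there are constants $c,\epsilon_0>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0]$, no algorithm finds a $(1-\epsilon)$-optimal set in time $L^{c\log L/\epsilon}$.*
2. *Under the Exponential Time Hypothesis (ETH), there are constants $\epsilon,c'>0$ such that no algorithm finds a $(1-\epsilon)$-optimal set in time $L^{\log L/(\log\log L)^{c'}}$.*
3. *Finding an optimal set is NP-hard.*

The proof stores each group of variables in a *register*, where the position of a pile of selected labels encodes about $\log L$ bits. A unimodal column can only test whether the pile is far enough away. We therefore pair it with a second pile that must move in the opposite direction, so that two one-sided tests become an equality test.

A label that reads a register is also affected by all the labels in between. To remain visible, each register holds an $\Omega(\epsilon)$ fraction of the selected labels up to its distance. This leaves room for about $\log L/\epsilon$ registers, and hence for $\log^2L/\epsilon$ variables.

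With a second dimension, polynomially many piles can be read without obscuring one another, and the problem becomes harder.

**Theorem 2.** *There is a constant $\epsilon>0$ such that finding a $(1-\epsilon)$-optimal set for a two-dimensional expert is NP-hard.*

## 5 On the Tightness of the Lower Bound

The first part of Theorem 1 can be improved only in its constants.

**Theorem 3.** *For ordinal experts and every $\epsilon\in(0,1)$, a $(1-\epsilon)$-optimal set can be found in time $L^{O(\log L/\epsilon)}$.*

The proof shows that each term of Eq. 1 is determined, up to a factor $1-\epsilon$, by the positions of $O(\log L/\epsilon)$ members of the set. These members can be chosen so that a left-to-right dynamic program never needs a position it has forgotten.

**A polynomial-time algorithm.** If a logarithmic loss is acceptable, a much faster method suffices. Algorithm 1 maintains a fractional set $\xi$. It raises the weight of labels whose denominator in Eq. 1 would be small and lowers the weight of the others. It does not need to know the order or the points $u_y$.

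> **Algorithm 1.** Input: $K$ and $\beta$.
>
> 1. For each $\tau\in\{2^i/p_{\max}:0\le i\le\lceil2\log L\rceil\}$, set $\xi=0$ and repeat $4L$ times:
>    - Let $Q=\{y:K_{yy}\le\tau\text{ and }K_y(\xi)\le2\beta\tau\}$, and record $(\xi,Q,\tau)$.
>    - Add $1/(2L)$ to $\xi_y$ for $y\in Q$, subtract $1/(2L)$ for $y\notin Q$, and clip to $[0,1]$.
> 2. Take the record maximizing $\xi(Q)/\tau$. Include each $y\in Q$ independently with probability $\xi_y$.

**Theorem 4.** *For ordinal and $d$-dimensional experts, Algorithm 1 can be derandomized to return a set with accuracy at least $\mathrm{OPT}/\big(8(2\beta+1)H_L\big)$, using $O(L^3\log L)$ arithmetic operations.*

## 6 Discussion and Limitations

**Hardness analysis.** As in [3], our lower bounds concern relative accuracy. The hard instances have small optimal accuracy and widely varying probabilities $p_y$, so they do not rule out fast algorithms with a small additive error. We have not optimized the constants.

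**Methodology.** For ordinal experts, under ETH, the best factor achievable in polynomial time lies between a constant larger than one and $O(\log L)$. We leave this gap open. Theorem 3 covers hierarchies, but we do not know whether Theorem 1 does.

**Evaluation.** Our results are theoretical and assume that the expert model is known. How closely real confusion matrices satisfy our conditions will depend on the task.

## 7 Conclusions

When an expert confuses nearby labels more often than distant ones, the $L^{1-\delta}$ barrier to optimizing prediction sets disappears. For ordered labels, one can come arbitrarily close to the optimal accuracy in time $L^{O(\log L/\epsilon)}$. Under Gap-ETH, this exponent cannot be improved by more than a constant factor.

## A Proofs

### A.1 Proof of Proposition 1

**The guarantee.** Let $S^*$ be optimal. Apply Lemma 1 below with $T=S^*$, $\xi=\mathbf 1$ and $\lambda=\sqrt{\beta L}$. At most $\sqrt{\beta L}$ labels $y\in S^*$ have $K_y(\mathcal Y)>\lambda K_y(S^*)$, and each contributes at most $p_{\max}$ to $g(S^*)$. Every other label contributes at most $\lambda/K_y(\mathcal Y)$. Hence

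$$
\mathrm{OPT}\le\sqrt{\beta L}\,\big(p_{\max}+g(\mathcal Y)\big).
$$

The greedy algorithm encounters both the best singleton and $\mathcal Y$, so the guarantee follows.

**The example.** Let $L=m^2+m$, and call the first $m^2$ labels *decoys*. Take $p_y\propto q_y$, where $2\ge q_1>\dots>q_{m^2}>1$ and $q_y=1$ for the last $m$ labels. For a decoy $y$, let $C_{zy}\propto\mathbb I\{z\ge y\}$. For any other $y$, let $C_{zy}$ be proportional to $m$ if $z=y$ and to $1$ otherwise. This expert is one-dimensional: place decoy $y$ at $-3^{m^2+1-y}$ and the other labels in $[0,1]$.

Measure accuracy in units of $1/\sum_yq_y$. The set of the last $m$ labels has accuracy $m^2/(2m-1)\ge m/2$.

Suppose the greedy algorithm holds $\{1,\dots,t\}$ with $t<m^2$. Every candidate $z$ changes the existing terms in the same way. Its own term is at most $q_z$, with equality for decoys, so the algorithm inserts $t+1$. Therefore, every set it encounters is a prefix of the decoys or contains all of them. In such a set, the decoys contribute at most $2H_{m^2}$ and the other labels at most $m\cdot m/m^2=1$. ∎

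**Lemma 1.** *For an ordinal or $d$-dimensional expert, any $T\subseteq\mathcal Y$, any $\xi\in\mathbb R_{\ge0}^L$ and any $\lambda>0$,*

$$
\big|\{y\in T:K_y(\xi)>\lambda K_y(T)\}\big|\le\beta\|\xi\|_1/\lambda.
$$

*Proof.* Column $y$ of $K$ is a nonnegative combination of the indicators of its nonempty superlevel sets. These sets are intervals containing $y$, or balls centered at $u_y$. So every $y$ counted on the left has such a set $J_y$ with $\xi(J_y)>\lambda|T\cap J_y|$.

Choose a subfamily that covers all these $y$ and covers no label more than $\beta$ times. For intervals, any minimal subcover works. For balls, use Besicovitch's theorem. Summing over the subfamily, the count is at most $\sum_J|T\cap J|\le\beta\|\xi\|_1/\lambda$. ∎

### A.2 Proof of Theorem 1

All three parts follow from Lemma 2 below. To solve $\mathrm{GapSAT}(D,\gamma)$, we build its instance, find a near-optimal set, and decode an assignment. We accept if the assignment violates at most a $\gamma$ fraction of the clauses.

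For part 1, take $D,\gamma,\delta$ from Gap-ETH and $\theta$ from Lemma 2, and let $\epsilon_0=\theta^2$. Choose $\ell=\lfloor\theta^2/\epsilon\rfloor\ge\theta^2/(2\epsilon)$ and $s=\lceil\sqrt{n/\ell}\rceil$. Then $\epsilon\le\theta^2/\ell$ and, for large $n$,

$$
\log L\le(3+2\log e)\sqrt{n/\ell}+O(\log n)\le6\sqrt{n/\ell}.
$$

Thus $L^{c\log L/\epsilon}\le2^{72cn/\theta^2}$, which contradicts Gap-ETH for $c=\delta\theta^2/100$.

For part 2, we use the sparsification lemma [19] and the quasi-linear PCP theorem [20], together with [18]. Under ETH, they give constants $D,\gamma,c_0$ for which $\mathrm{GapSAT}(D,\gamma)$ cannot be solved in time $2^{n/\log^{c_0}n}$. Take $\epsilon=\theta^2$, $\ell=1$, $s=\lceil\sqrt n\rceil$ and $c'=c_0+1$. Then $\log L=O(\sqrt n)$, and the supposed algorithm would take time $2^{O(n/\log^{c_0+1}n)}$.

For part 3, the same gap problem is NP-hard. With $s=1$ and $\ell=n$, the instance has polynomial size. ∎

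**Lemma 2.** *For all $D,\gamma>0$, there is $\theta>0$ with the following property. Given a $\mathrm{GapSAT}(D,\gamma)$ formula and integers $1\le s\le n$ and $\ell\ge1$, one can build in time $\mathrm{poly}(L)$ a one-dimensional instance with $p_1\le\dots\le p_L$ and*

$$
L\le42\,Dn\,\ell^2\,8^s\,e^{2\lceil n/s\rceil/\ell}.
$$

*If the formula is satisfiable, every $(1-\theta^2/\ell)$-optimal set can be decoded in time $\mathrm{poly}(L)$ into an assignment violating at most a $\gamma$ fraction of the clauses.*

*Proof.* Let $\theta\le1/9$ be a positive rational, to be fixed at the end.

**Step 1: the labels.** Let $M$ be the number of clauses, so that $n/3\le M\le Dn$. Split the variables into $k=\lceil n/s\rceil$ groups of size at most $s$, and note that $sk\le2n\le6M$. Let $R=2^s$. For each group, fix a map from the *values* $1,\dots,R$ onto its assignments.

Define $Z_0=M\ell^2$, $N_r=\lceil Z_{r-1}/\ell\rceil$ and $Z_r=Z_{r-1}+N_r$ for $r=1,\dots,k$. Since $\ell\le N_r\le2Z_{r-1}/\ell$, we have

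$$
M\le N_1<\dots<N_k,\qquad Z_r\le2\ell N_r,\qquad Z_k\le M\ell^2e^{2k/\ell}. \tag{2}
$$

From left to right, the labels form registers $k,k-1,\dots,1$, followed by clause blocks $1,\dots,M$. Register $r$ consists, in order, of

$$
A_{r,1},\dots,A_{r,R},\quad B_{r,R},\dots,B_{r,1},\quad G_r.
$$

Each *pile* $A_{r,v}$ or $B_{r,v}$ has $18N_r$ labels, and $G_r$ has $4N_r$ labels. We write $A_r=\bigcup_vA_{r,v}$, $A_{r,>v}=\bigcup_{v'>v}A_{r,v'}$, and so on.

Let $\Gamma_j$ be the set of the at most three groups that meet clause $j$. Block $j$ consists of a set $W_j$ of *witnesses*, followed by one label $o_j$. There is one witness for each tuple of values $(v_r)_{r\in\Gamma_j}$ that satisfies the clause. In total, $L\le40RZ_k+M(R^3+1)\le42R^3Z_k$, as required.

**Step 2: the matrix.** Let $\bar\omega_r(z)$ equal $0$ to the left of $A_r$, $1$ on $A_r$, $2$ on $B_r$, and $3$ to the right of $B_r$. Define

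$$
\omega_{r,v}(z)=\bar\omega_r(z)+\mathbb I\{z\in A_{r,>v}\cup B_{r,<v}\}.
$$

Because the piles of $B_r$ are in reverse order, $\omega_{r,v}$ is nondecreasing in $z$. Let $\kappa=M/k$ and $\sigma_r=\theta/(\ell N_r)$. The columns of $K$ are as follows.

| Column $y$ | Entry $K_{zy}$ |
|---|---|
| $y\in A_{r,v}$ | $N_r\mathbb I\{z=y\}+\mathbb I\{z\in A_r\cup B_{r,>v}\}$ |
| $y\in B_r$ | $N_r\mathbb I\{z=y\}+\mathbb I\{z\in B_r\}$ |
| $y\in G_r$ | $N_r\mathbb I\{z=y\}+\frac14\mathbb I\{z\in A_r\cup B_r\cup G_r\}$ |
| $y=(v_r)_{r\in\Gamma_j}\in W_j$ | $\kappa$ if $z\in W_j$, and $\kappa\sum_{r\in\Gamma_j}\sigma_r\omega_{r,v_r}(z)$ otherwise |
| $y=o_j$ | $\kappa\,\mathbb I\{z\in W_j\cup\{o_j\}\}$ |

Since $9\theta\le1$, every column attains its maximum on the diagonal. By Eq. 2, the diagonal is nonincreasing from left to right, so $p$ is nondecreasing.

To see that the expert is one-dimensional, place the labels as follows:

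- $A_{r,v}$ at $-10r+\frac{v}{10R}$, $B_{r,v}$ at $-10r+1-\frac v{10R}$, and $G_r$ at $-10r+2$;
- $W_j$ at $10M+3j$, and $o_j$ at $10M+3j+1$.

Then, for all $z,z'\ne y$,

$$
K_{zy}>K_{z'y}\ \Longrightarrow\ \|u_z-u_y\|<\|u_{z'}-u_y\|. \tag{3}
$$

For a witness, this holds because all clause blocks are closer than all registers, and each $\omega_{r,v}$ is nondecreasing and equals $3$ on the clause blocks. For any other column, the labels in its support are strictly closer than all the rest. The strict inequalities in Eq. 3 survive a small perturbation that makes the points distinct and places them in the given order.

**Step 3: the value of each part.** For any set $S$, we decompose Eq. 1 as

$$
\frac{F(S)}k=\frac1k\sum_{r=1}^kF^{\rm reg}_r(S)+\frac1M\sum_{j=1}^MF^{\rm cl}_j(S). \tag{4}
$$

Here $F^{\rm reg}_r$ is the sum of the terms of register $r$, and $F^{\rm cl}_j$ is $\kappa$ times the sum of the terms of block $j$.

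Suppose $S$ has $aN_r$, $bN_r$ and $hN_r$ labels in $A_r$, $B_r$ and $G_r$, respectively. Since $h\le4$,

$$
F^{\rm reg}_r(S)\le\frac a{1+a}+\frac b{1+b}+\frac{4h}{4+a+b+h}\le\frac a{1+a}+\frac b{1+b}+\frac{16}{8+a+b}. \tag{5}
$$

The first inequality is an equality if $S\cap(A_r\cup B_r)\subseteq A_{r,v}\cup B_{r,v}$ for some $v$.

Let $t=(a+b)/2$. By concavity, the right-hand side of Eq. 5 is at most $2+\frac{6t}{t^2+5t+4}$. This is always at most $8/3$, and it is at most $5/2$ when $t\ge7$.

By Cauchy–Schwarz, $\frac{16}{8+a}\le\frac97+\frac1{1+a}$. Hence, if $b\le1/5$, the right-hand side of Eq. 5 is at most $\frac{16}7+\frac16<\frac52$. The same holds if $a\le1/5$.

Call register $r$ *regular* if $F^{\rm reg}_r(S)>5/2$. We have shown that a regular register satisfies

$$
a,b\ge1/5\qquad\text{and}\qquad a+b\le14. \tag{6}
$$

Next, consider block $j$, and let $t_j=|S\cap W_j|$. Then

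$$
F^{\rm cl}_j(S)=\frac{\mathbb I\{o_j\in S\}}{1+t_j}+\sum_{y\in S\cap W_j}\frac1{t_j+E_j(S)+\mu_y(S)},
$$

where, for $y=(v_r)_{r\in\Gamma_j}$,

$$
E_j(S)=\sum_{r\in\Gamma_j}\sigma_r\sum_{z\in S\setminus W_j}\bar\omega_r(z),\qquad
\mu_y(S)=\sum_{r\in\Gamma_j}\sigma_r\,\big|S\cap(A_{r,>v_r}\cup B_{r,<v_r})\big|.
$$

Thus $F^{\rm cl}_j\le3/2$ always, and $F^{\rm cl}_j\le4/3$ if $t_j\ne1$. Call block $j$ *regular* if $F^{\rm cl}_j(S)>4/3$. A regular block has exactly one selected witness $y$, and $E_j(S)+\mu_y(S)<1/5$.

**Step 4: almost all parts are regular.** Let $v^*_1,\dots,v^*_k$ encode a satisfying assignment, and let $S$ be $(1-\theta^2/\ell)$-optimal. Since $F/k\le\frac83+\frac32<5$, every set $S'$ satisfies

$$
\big(F(S')-F(S)\big)/k\le5\theta^2/\ell. \tag{7}
$$

Define a reference set $S^0$. In register $r$, it has $2N_r$ labels of $A_{r,v^*_r}$, $2N_r$ labels of $B_{r,v_r^*}$, and all of $G_r$. In block $j$, it has $o_j$ and the witness given by $v^*$.

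In $S^0$, every register has value $8/3$ and every selected witness has $\mu_y(S^0)=0$. At most $8\sum_{r'\le r}N_{r'}+2M\le8Z_r$ labels of $S^0$ lie in register $r$ or to its right. By Eq. 2,

$$
E_j(S^0)\le\sum_{r\in\Gamma_j}24\sigma_rZ_r\le144\theta.
$$

Hence $F(S^0)/k\ge\frac83+\frac32-144\theta$.

Let $\alpha_1$ and $\alpha_2$ be the fractions of registers and of blocks that are irregular under $S$. Each irregular part falls short of its upper bound, $8/3$ or $3/2$, by at least $1/6$. So Eqs. 4 and 7 give

$$
\alpha_1+\alpha_2\le6(144\theta+5\theta)\le900\theta. \tag{8}
$$

**Step 5: decoding.** For a register $r$, let $U_r$ and $V_r$ be the values of the piles containing independent uniform elements of $S\cap A_r$ and $S\cap B_r$, when these sets are nonempty. The decoder outputs a most likely value $\hat v_r$ of $U_r$, or any value if $S\cap A_r=\emptyset$.

Call a register *committed* if it is regular and $\Pr[V_r>U_r]\le1/4$. Call clause $j$ *missed* if block $j$ is regular, all registers in $\Gamma_j$ are committed, and $\hat v$ violates the clause. Let $\alpha_3$ be the fraction of registers that are regular but not committed, and let $\alpha_4$ be the fraction of missed clauses.

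The selected witness $y=(v_r)$ of a missed clause has $v_r\ne\hat v_r$ for some $r\in\Gamma_j$. For this $r$, we have $\Pr[U_r=v_r]\le1/2$. Since $U_r\le v_r\le V_r\le U_r$ forces $U_r=v_r$,

$$
\tfrac12\le\Pr[U_r>v_r]+\Pr[V_r<v_r]+\Pr[V_r>U_r].
$$

The last term is at most $1/4$. By Eq. 6, the witness of a missed clause therefore satisfies

$$
\mu_y(S)\ge\frac\theta\ell\Big(a\Pr[U_r>v_r]+b\Pr[V_r<v_r]\Big)\ge\frac\theta{20\ell}. \tag{9}
$$

**Step 6: an exchange argument.** The penalty in Eq. 9 is too small to detect by comparing $S$ with $S^0$. We compare it instead with the set $S'$ obtained from $S$ as follows.

- In a register with $a+b\le18$, move the selected labels of $A_r$ into $A_{r,v^*_r}$ and those of $B_r$ into $B_{r,v^*_r}$. Keep both counts, and keep $S\cap G_r$.
- In a register with $a+b>18$, use the labels of $S^0$.
- In a regular block, replace the witness by the one given by $v^*$. Leave irregular blocks unchanged.

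We claim that $E_j(S')\le E_j(S)$ for all $j$. Only the second rule can change $E_j$. When it is applied to register $r'$, that register's contribution to $\sum_z\bar\omega_r(z)$ stays at $0$ if $r'>r$. It falls from more than $18N_{r'}$ to $18N_{r'}$ if $r'=r$, and from more than $54N_{r'}$ to $24N_{r'}$ if $r'<r$. This proves the claim.

We now compare the two sets part by part.

*Registers.* No register loses value, by Eq. 5, its equality case, and the bound $8/3$. In a regular register, a selected label of $A_{r,v}$ has $K_y(S)=N_r(1+a+b\Pr[V_r>v])$. After the move, its denominator is $N_r(1+a)$. The register therefore gains at least

$$
\frac{ab\,\Pr[V_r>U_r]}{(1+a+b)^2}.
$$

By Eq. 6, this is at least $1/22500$ if the register is not committed.

*Regular blocks.* The new witness has $\mu=0$ under $S'$. If $y$ is the old witness, the block gains at least

$$
\frac1{1+E_j(S)}-\frac1{1+E_j(S)+\mu_y(S)}\ge\frac{25}{36}\mu_y(S)\ge0.
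$$

By Eq. 9, this is at least $\theta/(30\ell)$ for a missed clause.

*Irregular blocks.* The set $S'$ has at most $18N_r$ labels in $A_r\cup B_r$, so $\mu_y(S')\le54\theta/\ell$ for every witness. Each of the $t_j$ witness terms falls by at most $54\theta/(\ell t_j^2)$. Hence the block loses at most $54\theta/\ell$.

Combining these bounds with Eqs. 4, 7 and 8, we obtain

$$
\frac{\alpha_3}{22500}+\frac{\theta\alpha_4}{30\ell}\le\frac{5\theta^2}\ell+\frac{54\theta\alpha_2}\ell\le\frac{48605\,\theta^2}\ell.
$$

Thus $\alpha_3,\alpha_4=O(\theta)$, with absolute constants that do not depend on $\ell$.

Each group meets at most $Ds$ clauses, and $Dsk\le6DM$. So $\hat v$ violates at most a fraction

$$
\alpha_2+\alpha_4+6D(\alpha_1+\alpha_3)=O(D\theta)
$$

of the clauses. This is at most $\gamma$ for a small enough $\theta=\theta(D,\gamma)$. ∎

### A.3 Proof of Theorem 2

For some $\gamma>0$, it is NP-hard to estimate the maximum cut of a graph with edge set $\mathcal E$ to within an additive $\gamma|\mathcal E|$ [21]. We may assume that there are no isolated vertices.

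Introduce a variable $x_v$ of *type 1* for each vertex and a variable $x_e$ of *type 2* for each edge. For each edge $e=vw$, take the clauses

$$
x_v\vee x_e,\qquad\bar x_v\vee\bar x_e,\qquad x_w\vee\bar x_e,\qquad\bar x_w\vee x_e.
$$

The best choice of $x_e$ satisfies four of them if $x_v\ne x_w$, and three otherwise. Among these $M=4|\mathcal E|$ distinct clauses, the maximum number that can be satisfied is therefore $M^*=3|\mathcal E|+\mathrm{maxcut}$.

**The instance.** Fix an integer $h\ge16/\gamma$, and let $\lambda=2h+1$. Each clause has two witness labels, one per literal. Each literal of type $t$ has a pile of $\lambda hN_t$ labels. Here $N_1=2Mh$, and $N_2$ is $h$ times the total number of witnesses and labels in piles of type 1. The instance has polynomial size. Its columns are as follows.

- Let $y$ be in a pile of a variable $x$ of type $t$ that occurs in $\deg(x)$ clauses. Then
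$$
K_{zy}=\frac{N_t\mathbb I\{z=y\}+\mathbb I\{z\text{ is in either pile of }x\}}{\lambda\deg(x)}.
$$
- Let $y$ be the witness of a literal of type $t$. Then $K_{zy}=1$ on the two witnesses of its clause. It equals $1/N_t$ on all other witnesses, on the pile of its literal and, if $t=2$, on all piles of type 1. It is zero elsewhere.

**The embedding.** Number the two literals of the $i$-th variable of each type $3i$ and $3i+1$. All these numbers are at most $\Delta=4M$. Place the pile of literal $i$ of type 1 at $(i,-3\Delta)$, and the pile of literal $i'$ of type 2 at $(-9\Delta,i')$. Place the witnesses of a clause with these two literals at $(i,i')$.

Seen from $(i,i')$, all witnesses are within distance $2\Delta$. The piles of type 1 are at distances between $3\Delta$ and $5\Delta$, with pile $i$ strictly nearest. The piles of type 2 are at distance at least $9\Delta$, with pile $i'$ strictly nearest. Seen from a pile, the other pile of the same variable is at distance $1$, and all remaining labels are at distance at least $2$.

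Hence Eq. 3 holds, and every column attains its maximum on the diagonal. A small perturbation of the points shows that the expert is two-dimensional.

**The value.** If $S$ has $aN_t$ labels in the two piles of $x$, they contribute $\lambda\deg(x)\frac a{1+a}$ to $F(S)$. Note that $\sum_x\deg(x)=2M$.

Given an optimal assignment, select the piles of all false literals and, for each satisfied clause, one witness of a true literal. Each variable contributes at least $(\lambda-1/h)\deg(x)$, and each selected witness has $K_y(S)\le1+1/h$. Therefore

$$
\max_S F(S)\ge2\lambda M+M^*-3M/h.
$$

Conversely, take any $S$. Call a literal of type $t$ *light* if $S$ has at most $hN_t$ labels in its pile. If exactly one literal of a variable is light, make it true. Assign the other variables arbitrarily.

Each clause contributes at most $1$, and each variable at most $\lambda\deg(x)$. A variable with two light literals contributes at most $(\lambda-1)\deg(x)$, and this deficit pays for all clauses that contain it. Every other violated clause has no light literal, so it contributes at most $2/h$. Therefore

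$$
F(S)\le2\lambda M+M^*+2M/h.
$$

Finally, $F\le(2\lambda+1)M$. Let $\epsilon=1/((2\lambda+1)h)$. For any $(1-\epsilon)$-optimal $S$, the quantity $F(S)-2\lambda M$ is within $4M/h\le\gamma|\mathcal E|$ of $M^*$. ∎

### A.4 Proof of Theorem 3

We treat each size $m\le L$ separately and write $S=\{y_1<\dots<y_m\}$. Let $q=\lceil2/\epsilon\rceil$, and let $2^{\nu(j)}$ be the largest power of two dividing $j$. Define the *landmarks* of rank $i$ by

$$
\Lambda_i=\big\{j\in\{1,\dots,m\}:|j-i|\le q\,2^{\nu(j)}\big\}.
$$

For each value of $\nu(j)$ there are at most $q+1$ landmarks, so $|\Lambda_i|\le(q+1)(1+\log m)$.

Among the landmarks in $\Lambda_i$ that lie between $i$ and $j$ inclusive, let $\pi_i(j)$ be the one nearest to $j$. We claim that

$$
|\pi_i(j)-i|\ge(1-\epsilon)|j-i|. \tag{10}
$$

Let $t\ge0$ be minimal with $|j-i|\le q2^t$. If $t=0$, then $\pi_i(j)=j$. Otherwise, $2^t<\epsilon|j-i|$. Walking from $j$ towards $i$, we reach a multiple of $2^t$ in fewer than $2^t$ steps, and it belongs to $\Lambda_i$. This proves Eq. 10.

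Define

$$
\tilde K_i=\sum_{j=1}^mK_{y_{\pi_i(j)},\,y_i},\qquad\tilde g(S)=\sum_{i=1}^m\frac1{\tilde K_i}.
$$

Since the expert is ordinal, $\tilde K_i\ge K_{y_i}(S)$. For the other direction, every nonnegative nonincreasing sequence $w_1,\dots,w_T$ satisfies

$$
\sum_{t=1}^Tw_{\lceil(1-\epsilon)t\rceil}\le\frac1{1-\epsilon}\sum_{t=1}^Tw_t.
$$

Indeed, this holds for $w_t=\mathbb I\{t\le t_0\}$, and hence for nonnegative combinations of such sequences. Applying it on each side of $i$ and using Eq. 10 gives $\tilde K_i\le K_{y_i}(S)/(1-\epsilon)$. Thus

$$
(1-\epsilon)g(S)\le\tilde g(S)\le g(S),
$$

and it suffices to maximize $\tilde g$ exactly.

Build a graph with $m$ layers. The nodes of layer $i$ are the strictly increasing maps $\Lambda_i\to\mathcal Y$. Each such map determines $\tilde K_i$, and we give it weight $1/\tilde K_i$. Join two nodes in consecutive layers if they agree on $\Lambda_i\cap\Lambda_{i+1}$.

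For each $j$, the set $\{i:j\in\Lambda_i\}$ is a nonempty interval. So a path through all layers assigns a single label $y_j$ to each rank $j$. The resulting sequence is increasing because $i,i+1\in\Lambda_i$ for $i<m$. Conversely, every set of size $m$ gives a path of weight $\tilde g(S)$. A path of maximum weight can be found in time $L^{O(q\log(2m))}$, and we return the best result over all $m$. ∎

### A.5 Proof of Theorem 4

Let $S^*$ be optimal, and sort its terms $1/K_y(S^*)$ as $w_1\ge w_2\ge\cdots$. Some $m$ satisfies $mw_m\ge\mathrm{OPT}/H_L$, since otherwise the terms would sum to less than $\mathrm{OPT}$. As $\mathrm{OPT}\ge p_{\max}$, we have $p_{\max}/L^2\le w_m\le p_{\max}$. Hence the algorithm tries some $\tau\in[1/w_m,2/w_m]$.

Let $T$ consist of the labels with the $m$ largest terms. Then $K_{yy}\le K_y(T)\le\tau$ for all $y\in T$.

Consider an iteration with this $\tau$. Lemma 1 with $\lambda=2\beta$ gives $|T\setminus Q|\le\|\xi\|_1/2$. Let $\chi$ equal $1$ on $Q$ and $-1$ elsewhere. Then

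$$
\langle\chi,\mathbf 1_T-\xi\rangle=m-2|T\setminus Q|-2\xi(Q)+\|\xi\|_1\ge m-2\xi(Q).
$$

Clipping does not increase the distance to $\mathbf 1_T$. So, if $\xi(Q)<m/4$, the update reduces $\|\xi-\mathbf 1_T\|_2^2$ by more than $\frac m{2L}-\frac1{4L}\ge\frac m{4L}$. The squared distance starts at $m$, so this cannot happen in all $4L$ iterations. The best record therefore has

$$
\frac{\xi(Q)}\tau\ge\frac{mw_m}8\ge\frac{\mathrm{OPT}}{8H_L}.
$$

For that record, let $\rho=(2\beta+1)\tau$, and let $S$ be the random output. For every $y\in Q$ with $\xi_y>0$, we have $\mathbb E[K_y(S)\mid y\in S]\le K_{yy}+K_y(\xi)\le\rho$. Since $1/t\ge(2\rho-t)/\rho^2$ for all $t>0$,

$$
g(S)\ge\Phi(S):=\sum_{y\in S}\frac{2\rho-K_y(S)}{\rho^2},\qquad\text{and}\qquad\mathbb E\,\Phi(S)\ge\frac{\xi(Q)}\rho\ge\frac{\mathrm{OPT}}{8(2\beta+1)H_L}.
$$

The function $\Phi$ is quadratic in the indicator vector of $S$. The method of conditional expectations therefore finds a set with $\Phi(S)\ge\mathbb E\,\Phi$ in $O(L^3)$ operations. The first step of the algorithm has $O(L\log L)$ iterations of $O(L^2)$ operations each. ∎
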